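# Stable absence of atoms in Young measures of vectorial non-convex variational problems

Claude

*Autonomous unpublished manuscript*

**Summary.** Active-set methods for Young measures rely on optimal measures having few atoms. In scalar problems such measures exist by Carathéodory's theorem. We show that in vectorial problems this property fails on an open set of data. For all $m,n\ge3$ we construct a smooth integrand of quadratic growth on $m\times n$ matrices with the following property. After any perturbation whose derivatives of orders two to five are uniformly small, and for any mean gradient near zero, the optimal gradient Young measure is unique and has no atoms. It is generated by one triply periodic map, and the least energy error attainable with $N$ atoms is of exact order $N^{-2/3}$. For $2\le d\le n$ and $m\ge4d-2$, a second construction gives a $d$-dimensional support and the order $N^{-2/d}$.

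*Mathematics Subject Classification (2020):* 49J45, 65K10, 74N15

## 1. Introduction

Minimising sequences of non-convex variational problems oscillate, and Young measures record the statistics of the oscillations. The cost of computing such a measure depends on the number of atoms needed to represent it. We study this number for the problem

$$
\text{(P)}\qquad
\begin{cases}
\text{minimise }\displaystyle\int_\Omega F(\nabla u(x))+G(x,u(x))\,dx,\\
\text{subject to } u\in W^{1,2}(\Omega;\mathbb R^m),\quad u|_{\partial\Omega}=u_D .
\end{cases}
$$

Here $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, $G\ge0$ is a Carathéodory function of at most quadratic growth, and $F$ is continuous with

$$c|X|^2-C\le F(X)\le C(1+|X|^2).\tag{1.1}$$

For $m=1$, one never needs more than $n+1$ atoms at a point. Carstensen and Roubíček [CR] exploited the sparsity of optimal measures in a multilevel active-set algorithm, which they proposed also for more general problems; see [B] for further developments. Methods for vectorial problems likewise use finitely many atoms, through laminates [AP] or polyconvexification [BK]. One could hope that finitely many atoms suffice for the exact vectorial relaxation too, at least for a dense set of smooth integrands. This would be a Gibbs phase rule for microstructures.

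Theorem 1 below shows that no such rule holds when $m,n\ge3$, or when $n=2$ and $m\ge6$. It solves the relaxation problem on an open set of integrands and mean gradients, and determines the order of the number of atoms needed for a given accuracy.

The closest earlier constructions are Šverák's three-wave map [S] and his variant with six components, whose gradient fills a torus; see [M, CKK]. They give non-atomic gradient Young measures, and the torus gives a particular integrand for which such a measure is optimal. Campos Cordero, Kalayanamit and Kristensen [CKK] use this torus and related waves to disprove truncation and extension properties. A four-wave example in symmetric $3\times3$ matrices appears in [ABGP]. A related question on finitely supported measures, for martensitic wells, is raised in [BG] and is not settled here.

A particular example leaves open whether a perturbation can split the measure into atoms. Perturbations with arbitrarily small Lipschitz constant do exactly that (Remark 1). To our knowledge, stability under smooth perturbations, the $3\times3$ construction and the sharp atom count are new.

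The main difficulty is that (P) has no length scale. A competitor may change its wavelength from place to place and contain defects on arbitrarily many scales. Sections 3–5 bound all such deviations linearly by the energy of one explicit integrand. This estimate is in the spirit of geometric rigidity [FJM]; phases are also recovered from averages at a variable scale in [CKK]. Section 6 transfers the estimate to nearby integrands by means of a null Lagrangian, a device used for the Cauchy–Born rule in [FT, CDKM]. Section 7 counts atoms, and Section 8 treats supports of any dimension.

## 2. Gradient Young measures and relaxed variational problems

Let $\mathcal G(A)$ be the set of homogeneous gradient Young measures with mean $A$. These are the probability measures $\mu$ on $\mathbb R^{m\times n}$ with mean $A$ and finite second moment such that $\int f\,d\mu\ge f(A)$ for every quasiconvex $f$ that is bounded below and has at most quadratic growth.

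We call a function on $\mathbb R^n$ *periodic* if it is $k\mathbb Z^n$-periodic for some $k\in\mathbb N$, and write $\langle\cdot\rangle$ for mean values. By the Kinderlehrer–Pedregal theorem [KP], $\mu\in\mathcal G(A)$ if and only if there are smooth periodic maps $u_i$ with

$$\langle f(A+\nabla u_i)\rangle\to\int f\,d\mu\tag{2.1}$$

for all continuous $f$ of at most quadratic growth. The distribution of $A+\nabla u$ belongs to $\mathcal G(A)$ whenever $u\in C^1$ is periodic with respect to any lattice. The relaxation of (P) is

$$
\text{(RP)}\qquad
\begin{cases}
\text{minimise }\displaystyle\int_\Omega\Big[\int F\,d\nu_x+G(x,u(x))\Big]dx,\\
\text{subject to }\nu_x\in\mathcal G(\nabla u(x))\text{ a.e.},\quad u\in W^{1,2}(\Omega;\mathbb R^m),\quad u|_{\partial\Omega}=u_D .
\end{cases}
$$

Its local part defines the quasiconvex envelope,

$$F^{qc}(A)=\inf\Big\{\int F\,d\mu:\ \mu\in\mathcal G(A)\Big\}.\tag{2.2}$$

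Let $F_N(A)$ be the same infimum over measures supported on at most $N$ points. Let $W_1(\mu,\nu)$ be the supremum of $\int f\,d(\mu-\nu)$ over $1$-Lipschitz functions $f$.

**Theorem 1.** *Suppose that either*

(a) *$m,n\ge3$ and $d=3$, or*

(b) *$2\le d\le n$ and $m\ge4d-2$.*

*There are $F_0\in C^\infty(\mathbb R^{m\times n})$ satisfying (1.1), a $d$-dimensional flat torus $\mathbb T$, and $\delta,c,C>0$ such that the following holds whenever $F\in C^5$ and*

$$\max_{2\le k\le5}\ \sup|D^k(F-F_0)|\le\delta,\qquad |A|\le\delta .\tag{2.3}$$

(i) *Problem (2.2) has exactly one minimiser $\nu_{F,A}$. It is the distribution of $A+w'(\theta)B$, $\theta\in\mathbb T$, where $w'$ is the Jacobian of a map $w\in C^3(\mathbb T;\mathbb R^m)$ and $B\in\mathbb R^{d\times n}$ has rank $d$. Its support has Hausdorff dimension $d$, and it is absolutely continuous with respect to $\mathcal H^d$. In particular, it has no atoms.*

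(ii) *Every $\mu\in\mathcal G(A)$ satisfies*

$$W_1(\mu,\nu_{F,A})^2\le C\Big(\int F\,d\mu-F^{qc}(A)\Big).$$

(iii) *For every $N\ge1$,*

$$cN^{-2/d}\le F_N(A)-F^{qc}(A)\le CN^{-2/d}.$$

Until Section 8 we work in case (a). We identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subset\mathbb R^n$ and let $E:\mathbb R^n\to\mathbb R^d$ be the projection. Functions on $\mathbb T$ are also regarded as functions on $\mathbb R^n$, so that $\nabla w=w'E$.

## 3. An integrand built from seven waves

Take the wave vectors

$$\xi_1=(1,-1,-1),\quad \xi_2=(-1,1,-1),\quad \xi_3=(-1,-1,1),\quad \xi_4=(1,1,1),$$

$$\xi_5=2e_1,\quad\xi_6=2e_2,\quad\xi_7=2e_3 .$$

They are pairwise non-parallel, and any three of the first four are linearly independent. By a *triple* we mean one of

$$\{1,4,5\},\ \{2,3,5\},\ \{2,4,6\},\ \{1,3,6\},\ \{3,4,7\},\ \{1,2,7\}.$$

Each triple $\{a,b,c\}$, in this order, satisfies $\xi_c=\pm(\xi_a+\xi_b)$. These relations generate all linear relations among the $\xi_j$.

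Put $a_j=\xi_j$ for $j\le4$ and $(a_5,a_6,a_7)=(e_2,e_3,e_1)$, regarded as vectors in $\mathbb R^m$. The matrices $M_j=a_j\otimes\xi_j$ are linearly independent. Let $L$ be their span, and let $\sum_jy_j(X)M_j$ be the orthogonal projection of $X$ onto $L$. Define

$$\mathbb T=\mathbb R^3/\{\gamma:\ \xi_j\cdot\gamma\in2\pi\mathbb Z\text{ for all }j\},\qquad w_0(\theta)=\sum_ja_j\sin(\xi_j\cdot\theta),\qquad K=\nabla w_0(\mathbb T).$$

Thus $K\subset L$ and $y_j(\nabla w_0(\theta))=\cos(\xi_j\cdot\theta)$.

The integrand will be $F_0=Q+V$. Its quadratic part is

$$Q(X)=X_{12}^2+X_{23}^2+X_{31}^2-\sum_{i\le3}X_{ii}^2+2\sum_{i<k\le3}(X_{ii}-X_{kk})^2+\sum_{\max(i,k)>3}X_{ik}^2 .$$

We have $Q(M_j)=0$ for all $j$, and hence $\langle Q(\nabla w_0)\rangle=0$.

**Lemma 1.** *For $X=a\otimes\xi$ with $\xi\ne0$, every $j$, and every unit vector $\eta\perp\xi_j$,*

$$|y_j(X)|^2\,\frac{|\eta\cdot\xi|^2}{|\xi|^2}\le C\,Q(X).\tag{3.1}$$

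*Proof.* The left side is at most $C\min(|y_j(X)|^2,|X\eta|^2)$. Each $M_k$ is annihilated by $y_j$ or by $X\mapsto X\eta$. It therefore suffices to prove

$$Q(X)\ge c\operatorname{dist}^2\Big(X,\bigcup_k\mathbb RM_k\Big)$$

for rank-one $X$. Because of the last term of $Q$, we may assume $m=n=3$.

If the factor $2$ in $Q$ is replaced by $1$, one obtains the form of Choi and Lam, which is non-negative on rank-one matrices [CL]; see also [HM]. Thus $Q(X)\ge\sum_{i<k}(X_{ii}-X_{kk})^2$, and at a zero all diagonal entries have a common value $t$. Since $X_{12}X_{23}X_{31}=t^3$, the arithmetic–geometric mean inequality gives $|X_{12}|=|X_{23}|=|X_{31}|=|t|$. For $t\neq0$ this yields the lines through $M_1,\dots,M_4$. For $t=0$ it yields those through $M_5,M_6,M_7$.

It remains to check that, on the manifold of rank-one matrices, the Hessian of $Q$ is positive transversally to these lines. At $M_1,\dots,M_4$, a null vector has equal diagonal entries. Modulo the line, it is tangent to the surface $X_{11}=X_{22}=X_{33}=1$. On that surface

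$$Q=X_{12}^2+X_{23}^2+(X_{12}X_{23})^{-2}-3,$$

whose minima are non-degenerate. Near the line through $M_5$, take $X=(p,1,q)\otimes(1,r,s)$. The quadratic part of $Q$ is then $p^2+q^2+r^2+s^2+2(p-r)^2$. Cyclic symmetry covers $M_6$ and $M_7$. Homogeneity and compactness finish the proof. $\square$

To describe $K$, put

$$\Phi(y)=\tfrac12|y|^2-\sum_{\text{triples}}y_ay_by_c+y_5y_6y_7+2y_1y_2y_3y_4,\qquad R=\nabla\Phi,$$

and, for each triple $\tau=\{a,b,c\}$,

$$\kappa_\tau(y)=y_a^2+y_b^2+y_c^2-2y_ay_by_c-1 .$$

Up to normalisation, $\Phi$ is the classical Fricke polynomial for traces of three matrices in $SL_2$; cf. [G]. Permutations of $\xi_1,\dots,\xi_4$ induce permutations of the seven coordinates. They preserve $\Phi$ and $y(K)$ and act transitively on the triples.

For $\tau=\{1,2,7\}$, expansion gives

$$-y_4\kappa_\tau=R_4+y_7R_3+y_2R_6+y_1R_5,$$

$$-y_6\kappa_\tau=y_1R_3+y_2R_4+R_6+(2y_1y_2-y_7)R_5 .$$

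By symmetry, there are polynomials $p_{\tau kj}$ such that

$$y_k\kappa_\tau=\sum_jp_{\tau kj}R_j\qquad\text{for every triple }\tau\text{ and every }k\notin\tau .\tag{3.2}$$

For $\theta\in\mathbb T$, let $|\theta|$ denote its distance from $0$.

**Lemma 2.** *The zeros of $R$ in $[-1,1]^7$ form the set $y(K)\cup\{0\}$. All $\kappa_\tau$ vanish on $y(K)$, so $0\notin K$. Moreover,*

$$|\theta-\tilde\theta|\,|\theta+\tilde\theta|\le C|\nabla w_0(\theta)-\nabla w_0(\tilde\theta)|,\tag{3.3}$$

*and every even $f\in C^2(\mathbb T)$ satisfies*

$$|f(\theta)-f(\tilde\theta)|\le C\|f\|_{C^2}\,|\nabla w_0(\theta)-\nabla w_0(\tilde\theta)| .\tag{3.4}$$

*Proof.* Let $q$ be the symmetric $3\times3$ matrix with

$$q_{ii}=1-y_i^2,\quad q_{23}=y_2y_3-y_5,\quad q_{13}=y_1y_3-y_6,\quad q_{12}=y_1y_2-y_7 .$$

Up to sign, its $2\times2$ minors are three of the $\kappa_\tau$ and the polynomials $R_{4+i}+y_iR_4$, $i\le3$.

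On $y(K)$, the addition theorems give $R_4=0$ and $q=s\otimes s$ with $s_i=\sin(\xi_i\cdot\theta)$. By symmetry, $R=0$ and $\kappa=0$ there.

Conversely, let $y\in[-1,1]^7$ and $R(y)=0$. If some $\kappa_\tau(y)\neq0$, then $y$ is supported in $\tau=\{a,b,c\}$ by (3.2). The equations $R=0$ now give $y_a^2=y_b^2=y_c^2=y_ay_by_c\in\{0,1\}$. The value $1$ would give $\kappa_\tau=0$, so $y=0$.

Otherwise $q$ has rank at most one and a non-negative diagonal, so $q=s\otimes s$. Choose $\theta$ with $\cos(\xi_i\cdot\theta)=y_i$ and $\sin(\xi_i\cdot\theta)=s_i$ for $i\le3$. The off-diagonal entries of $q$ and the equation $R_4=0$ show that $y=y(\nabla w_0(\theta))$.

For two points of $K$ we have

$$|s-\tilde s|\,|s+\tilde s|\le\sqrt2\,|q-\tilde q|\le C|y-\tilde y|,\qquad |\theta\mp\tilde\theta|\le C(|y-\tilde y|+|s\mp\tilde s|).$$

This proves (3.3).

For (3.4), we may assume $|\theta-\tilde\theta|\le|\theta+\tilde\theta|$ by evenness. Points $\theta_t$ of a shortest segment from $\theta$ to $\tilde\theta$ then satisfy $|2\theta_t|\le2|\theta+\tilde\theta|$. Since $\nabla f$ is odd, $|\nabla f(\theta_t)|\le C\|f\|_{C^2}|2\theta_t|$. Integrate along the segment and use (3.3). $\square$

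Choose a smooth $\beta\ge0$ with zero set $[-1,1]$. Choose a smooth compactly supported $\psi$ with values in $[0,1]$ that equals $1$ near $K\cup\{0\}$. With $y=y(X)$, set

$$V(X)=\psi(X)\Big[\operatorname{dist}^2(X,L)+|R(y)|^2+|\kappa(y)|^2+\sum_j\beta(y_j)\Big]+2(1-\psi(X))|X|^2 .\tag{3.5}$$

The zero set of $V$ is $K$. The integrand $F_0=Q+V$ satisfies (1.1) and is a quadratic form outside a compact set. Since $\partial_jR_j=1$, the description of the zeros of $Q$ gives

$$D^2F_0(X)[Y,Y]>0\qquad\text{for }X\in K\text{ and }\operatorname{rank}Y=1 .\tag{3.6}$$

Let $\hat y(X)$ be the projection of $y(X)$ onto $[-\frac54,\frac54]^7$. Outside any neighbourhood of $K$ we have $V\ge c(1+|X|^2)$. Hence

$$\operatorname{dist}^2(X,L)+|y-\hat y|^2+|R(\hat y)|^2+|\kappa(\hat y)|^2\le CV(X).\tag{3.7}$$

A *null monomial* is a product $Y_jY_k$ with $j\ne k$, or a product $Y_iY_jY_k$ with $i<j<k\le4$. Each $R_j(y)$ equals $y_j$ plus a combination of null monomials in the other coordinates.

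**Lemma 3.** *For $X^0\in K$ there is a combination $\mathcal M_{X^0}$ of null monomials, with coefficients continuous in $X^0$, such that for all $X$*

$$c|X-X^0|^2\le \mathcal M_{X^0}\big(\hat y(X)-y(X^0)\big)+CV(X).$$

*Proof.* Write $y=\hat y(X)$, $y^0=y(X^0)$ and $Y=y-y^0$. Consider the polynomial

$$\Psi(y)=\sum_\tau\sum_{k\notin\tau}y^0_k\Big[y_k^0\kappa_\tau(y)-\sum_jp_{\tau kj}(y^0)R_j(y)\Big].$$

By (3.2), $|\Psi|\le C|Y|(|R|+|\kappa|)$. In particular, the expansion of $\Psi$ in $Y$ has no constant or linear term.

The terms of degree at least two in each $R_j$ are null monomials. Those of $\kappa_\tau$ equal, modulo null monomials,

$$Y_a^2+Y_b^2+Y_c^2-\tfrac23\,(y_aY_bY_c+y_bY_aY_c+y_cY_aY_b).$$

Since $|y_j|\le\frac54$, this is at least $\frac16(Y_a^2+Y_b^2+Y_c^2)$.

The weight of $\kappa_\tau$ in $\Psi$ is $\sum_{k\notin\tau}(y_k^0)^2$. Every $j$ lies in two triples that meet only in $j$. Their weights add up to at least $\sum_{k\neq j}(y^0_k)^2$. This sum is positive on $K$, because otherwise $R_j(y^0)=0$ would force $y^0=0$. Thus

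$$c|Y|^2\le\mathcal M_{X^0}(Y)+\Psi(y).$$

Young's inequality and (3.7) give the assertion. $\square$

## 4. Local rigidity

For each $j$, let $\eta$ run through a fixed orthonormal basis of $\xi_j^\perp\subset\mathbb R^n$. A pair of locally square integrable fields $X$ and $g=(g_{j\eta})$ is *admissible* if

$$\partial_\eta\,y_j(X)=\operatorname{div}g_{j\eta}\qquad\text{for all }j,\eta .$$

Its *error density* is $\rho=V(X)+|g|^2$. These notions are invariant under translations and dilations of $x$.

For periodic $u\in C^1$, take $X=\nabla u$ and $g_{j\eta}=\nabla\Delta^{-1}\partial_\eta y_j(X)$. Apply (3.1) to the real and imaginary parts of the Fourier coefficients of $\nabla u$. This gives

$$\langle\rho\rangle\le C\langle F_0(\nabla u)\rangle .\tag{4.1}$$

The next lemma is a form of compensated compactness; cf. [T].

**Lemma 4.** *On a ball, let $Y^i$ be bounded in $L^\infty$, let $t_i>0$, and let $Y^i/t_i\rightharpoonup0$ in $L^2$. Suppose that $\partial_\eta Y^i_j=\operatorname{div}g^i_{j\eta}$ with $\|g^i\|_2=o(t_i)$. Then $p(Y^i)/t_i^2\to0$ in distributions for every null monomial $p$.*

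*Proof.* We omit the index $i$. Put $f_j=\varphi_jY_j/t$ with arbitrary test functions $\varphi_j$. Then $f_j\to0$ and $\partial_\eta f_j\to0$ in $H^{-1}(\mathbb R^n)$.

Let $T_j$ be a smooth, even, zero-homogeneous Fourier multiplier that is supported in a narrow double cone about $\xi_j$ and equals $1$ in a smaller one. The two convergences imply $\|f_j-T_jf_j\|_2\to0$.

If the cones are narrow enough, then $\int T_jf_j\,T_kf_k=0$ for $j\ne k$. By linear independence, the integral of a product of three factors $T_jf_j$ with distinct indices $j\le4$ also vanishes. The quadratic case follows at once.

In the cubic case, Mikhlin's theorem gives

$$\|T_jf_j\|_4^2\le C\|f_j\|_4^2\le C\|f_j\|_\infty\|f_j\|_2\le C/t .$$

Replacing the factors one at a time and using Hölder's inequality, we obtain $t\int f_jf_kf_l\to0$. $\square$

A *pattern* is a field

$$P_{\lambda,b}(x)=\nabla w_0(Ex/\lambda+b),\qquad\lambda>0,\ b\in\mathbb T .$$

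On any ball, $(\lambda,b)\mapsto P_{\lambda,b}\in L^2$ is an injective immersion. Its weak limit points as $\lambda\to0$ or $\lambda\to\infty$ are constants. We shall use the following consequence.

**(E)** If a pattern is sufficiently close in $L^2$ to one whose $\lambda$ lies in a given compact interval, then their $L^2$ distance is comparable to the distance between their parameters. This is uniform over compact families of balls.

**Lemma 5.** (i) *Let $y:\mathbb R^n\to[-1,1]^7$ be measurable with $R(y)=0$, and let each $y_j$ depend only on $\xi_j\cdot x$. Then $\sum_j y_jM_j$ is a pattern or a constant in $K\cup\{0\}$.*

(ii) *Let $P$ be a pattern and $Z$ a square integrable $L$-valued field on a ball. Suppose that each $y_j(Z)$ depends only on $\xi_j\cdot x$ and that $D\kappa(y(P))\,y(Z)=0$. Then $Z$ is tangent at $P$ to the family of patterns.*

*Proof.* We first record a fact about locally integrable maps $\vartheta$ from a ball to $\mathbb R^d$:

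$$\text{if each }\xi_j\cdot\vartheta\text{ depends only on }\xi_j\cdot x,\text{ then }\vartheta=aEx+b\text{ with }a\in\mathbb R .\tag{4.2}$$

Indeed, $\nabla(\xi_j\cdot\vartheta)=t_j\xi_j$ for distributions $t_j$ depending only on $\xi_j\cdot x$. The relations $\xi_c=\pm(\xi_a+\xi_b)$ force all $t_j$ to coincide. They are therefore constant.

(i) We may assume $n=3$. The equation $R_j=0$ expresses $y_j$ as a polynomial in the other coordinates. Average it over a disc orthogonal to $\xi_j$, and translate the disc along $\xi_j$. Every other $\xi_k\cdot x$ is non-constant on the disc, so the average is continuous in the translation, by continuity of translations in $L^1$. Thus $y$ has a continuous representative. By Lemma 2, either $y\equiv0$ or $y$ takes its values in $y(K)$.

Consider the second case. Call the eight points of $y(K)$ with $2\theta=0$ *vertices*. Away from them, $\mathbb T\to y(K)$ is a double covering by (3.3). If $y$ takes only vertex values, it is constant. Otherwise let $O$ be a component of the set where $y$ is not a vertex.

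On small balls in $O$ we can write $y_j=\cos(\xi_j\cdot\vartheta)$ with $\vartheta$ continuous. By continuity, $\xi_j\cdot\vartheta$ depends only on $\xi_j\cdot x$. By (4.2) and analytic continuation,

$$y_j=\cos\big(\xi_j\cdot(ax+b)\big)\quad\text{throughout }O.$$

If $a=0$, then $O$ is closed and equals $\mathbb R^3$. If $a\neq0$, then $\partial O$ is contained in a closed discrete set, so $O$ is dense. By evenness we may take $a>0$.

(ii) Write $y_j(P)=\cos\alpha_j$ with $\alpha_j=\xi_j\cdot(Ex/\lambda+b)$. Put $\zeta_j=-y_j(Z)/\sin\alpha_j$, which is defined almost everywhere. After division by $2\sin\alpha_a\sin\alpha_b\sin\alpha_c$, the equation $D\kappa_\tau\,y(Z)=0$ reads

$$\zeta_c=\pm(\zeta_a+\zeta_b),$$

with the same sign as for the wave vectors. Hence $\zeta_j=\xi_j\cdot\vartheta$ for some field $\vartheta$.

Each plane section $\{\xi_j\cdot x=\text{const}\}$ of the ball contains a point where the other two sines of a triple containing $j$ do not vanish. The last identity shows that $\zeta_j$ is square integrable near that point. As $\zeta_j$ is a function of one variable, it is locally square integrable everywhere. Now (4.2) gives $\vartheta=aEx+\tilde b$, which is the assertion. $\square$

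**Proposition 1.** *Let $(X^i,g^i)$ be admissible on $\mathbb R^n$ with $\rho^i\to0$ in $L^1_{\rm loc}$. Then a subsequence of $X^i$ converges in $L^2_{\rm loc}$ either weakly to a constant in $K\cup\{0\}$ or strongly to a pattern.*

*Proof.* Pass to a subsequence with $\hat y(X^i)\rightharpoonup^*y$. Since $\operatorname{dist}(X^i,K)\to0$ locally in measure, $y$ takes values in $[-1,1]^7$. By (3.7), $X^i\rightharpoonup\sum_j y_jM_j$, and $y_j$ depends only on $\xi_j\cdot x$.

Lemma 4 applies to $\hat y(X^i)-y$ with $t_i=1$. It shows that $R(y)$ is the weak limit of $R(\hat y(X^i))$, which is zero. Apply Lemma 5(i). If the limit is a pattern $P$, then Lemma 3 with $X^0=P(x)$ and Lemma 4 give strong convergence. $\square$

For a given field $X$ and a ball $U$, put

$$\mathfrak d(U)=\inf_P\int_U|X-P|^2,$$

where $P$ runs over all patterns. Write $U_r=B(0,r)$.

**Proposition 2.** *Given a compact interval $I\subset(0,\infty)$ and $\gamma>0$, there are $\epsilon_1>0$ and $C_\gamma$ with the following property. If $(X,g)$ is admissible on $U_6$ and $\int_{U_6}|X-P_{\lambda,b}|^2\le\epsilon_1$ for some $\lambda\in I$ and $b\in\mathbb T$, then*

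$$\mathfrak d(U_3)\le\gamma\,\mathfrak d(U_6)+C_\gamma\int_{U_6}\rho .$$

*Proof.* Otherwise there is a sequence with

$$0<t_i^2:=\mathfrak d^i(U_6)\to0,\qquad\int_{U_6}\rho^i=o(t_i^2),\qquad\mathfrak d^i(U_3)>\gamma t_i^2 .$$

Choose patterns $P^i$ with $\|X^i-P^i\|_{L^2(U_6)}\le2t_i$. By (E), we may assume that their parameters converge to those of a pattern $P$. We may also assume $(X^i-P^i)/t_i\rightharpoonup Z$.

By admissibility and (3.7), $Z$ is $L$-valued and $y_j(Z)$ depends only on $\xi_j\cdot x$. In the Taylor expansion of $\kappa(\hat y(X^i))/t_i$ about $y(P^i)$, the remainder is $O(t_i)$ in $L^1$. Hence $D\kappa(y(P))y(Z)=0$.

By Lemma 5(ii), we can change the parameters of $P^i$ by $O(t_i)$ so that $Z=0$. Lemma 4 then applies to $\hat y(X^i)-y(P^i)$. Integrate Lemma 3, with $X^0=P^i(x)$, against a cut-off function equal to $1$ on $U_3$. The coefficients converge uniformly, and the null monomials are $O(t_i^2)$ in $L^1$. We obtain $\int_{U_3}|X^i-P^i|^2=o(t_i^2)$, a contradiction. $\square$

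## 5. A global rigidity estimate

A *frame* $\mathfrak f=(\chi,\theta,\lambda)$ consists of smooth periodic functions. The cut-off $\chi$ maps $\mathbb R^n$ to $[0,1]$. The phase $\theta$, with values in $\mathbb T$, and the wavelength $\lambda>0$ are defined near $\operatorname{supp}\chi$. We require

$$|\lambda\nabla\chi|+|\lambda\nabla\theta|+|\nabla\lambda|\le C_0\quad\text{on }\operatorname{supp}\chi,\tag{5.1}$$

where $C_0$ is fixed by the next proposition. Put $S=\lambda\nabla\theta-E$. For a map $w$ on $\mathbb T$, define

$$\mathcal D_w(u;\mathfrak f)=\Big\langle 1_{\{\chi=1\}}\big(|\nabla u-\nabla w(\theta)|^2+|S|^2+|\nabla\lambda|^2\big)+1_{\{\chi<1\}}\big(1+|\nabla u|^2\big)\Big\rangle .$$

Here $\nabla w(\theta)$ means $(\nabla w)\circ\theta$.

**Proposition 3.** *There are constants $C_0,C$ such that every periodic $u\in C^1$ has a frame with*

$$\mathcal D_{w_0}(u;\mathfrak f)\le C\langle F_0(\nabla u)\rangle .$$

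*Proof.* Let $\rho$ be as in (4.1). For a small $\epsilon_0>0$, let $\Sigma$ be the closed set of points $x$ such that the mean of $\rho$ over every ball centred at $x$ is at most $\epsilon_0$. The weak type estimate for the maximal function and the bound $|X|^2\le C(1+V(X))$ give

$$\big\langle1_{\Sigma^c}(1+|\nabla u|^2)\big\rangle\le C(\epsilon_0)\langle\rho\rangle .\tag{5.2}$$

If $\Sigma$ is empty, take $\chi=0$. Assume that it is not.

*Step 1: choice of the scale.* Put $\alpha=\frac12\min_K|X|$, and let $(\nabla u)_{z,r}$ be the mean over $B(z,r)$. Define

$$\ell(x)=\sup\Big\{r-\tfrac1{100}|x-z|:\ |(\nabla u)_{z,r}|\ge\alpha\Big\}.$$

For $x\in\Sigma$ we have $V(\nabla u(x))\le\epsilon_0$. If $\epsilon_0$ is small, then $|\nabla u(x)|>\alpha$ and so $\ell(x)>0$. Means over large balls tend to zero uniformly, so $\ell$ is bounded above. It is $\frac1{100}$-Lipschitz.

For $x\in\Sigma$, the supremum is attained at some $(z,r)$ with

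$$|x-z|\le100r,\qquad \ell(x)\le r,\qquad |(\nabla u)_{z,r}|=\alpha .$$

The last equality holds because otherwise $r$ could be increased.

Rescale $B(z,r)$ to the unit ball. No element of $K\cup\{0\}$ has norm $\alpha$. By Proposition 1, if $\epsilon_0$ is small enough, the rescaled gradient is as close as we wish in $L^2(U_{200})$ to a pattern whose mean over $U_1$ has norm $\alpha$. Such patterns form a compact family. Hence there is a fixed $c_0\in(0,1)$ such that their means over all balls of radius $c_0$ have norm at least $3\alpha/2$. For small $\epsilon_0$ it follows that $\ell(x)\ge c_0r$.

We have found a fixed compact interval $I\subset(0,\infty)$ with the following property. For $x\in\Sigma$, the field $\nabla u$ is close in mean square on $B(x,6\ell(x))$ to a pattern with $\lambda/\ell(x)\in I$. The error tends to zero with $\epsilon_0$, uniformly in $u$ and $x$.

*Step 2: summation of the local estimates.* Work on a period torus much larger than $\sup\ell$. Choose a maximal family of points $x_i\in\Sigma$ with $|x_i-x_k|\ge\min(\ell_i,\ell_k)$ for $i\ne k$, where $\ell_i=\ell(x_i)$. The family is finite, and the balls $B_i=B(x_i,\ell_i)$ cover $\Sigma$.

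Write $k\sim i$ if $7B_k$ meets $7B_i$. Then $\frac56\le\ell_k/\ell_i\le\frac65$, and each $i$ has a bounded number of neighbours. Let $\mathfrak d_i=\mathfrak d(3B_i)$, attained at a pattern $P_i$. We claim that

$$\mathfrak d(6B_i)\le C\sum_{k\sim i}\mathfrak d_k+C|7B_i\setminus\Sigma|,\tag{5.3}$$

with $C$ independent of small $\epsilon_0$.

Suppose first that the balls $2B_k$ cover $6B_i$. Those that meet $6B_i$ form a connected family. If two of them intersect, the corresponding balls $3B_k$ share a ball of radius $\ell_i/2$. Applying (E) along chains of bounded length gives

$$\int_{6B_i}|P_k-P_i|^2\le C\sum_{l\sim i}\mathfrak d_l$$

for each member of the family. This implies (5.3).

Otherwise some $x\in6B_i$ lies in no $2B_k$. Then $B(x,\ell_i/2)\subset7B_i\setminus\Sigma$. Since $\mathfrak d(6B_i)\le C|B_i|$ by Step 1, (5.3) holds again.

Apply Proposition 2 on each $6B_i$, insert (5.3), and sum over $i$. First choose $\gamma$ so small that the terms $\mathfrak d_k$ can be absorbed. Then choose $\epsilon_0$ so small that Proposition 2 applies. With (5.2), we obtain

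$$\sum_i\mathfrak d_i\le C\int\rho .\tag{5.4}$$

*Step 3: the frame.* Write $P_i=\nabla w_0(\theta_i)$ with $\theta_i$ affine and $\lambda_i\nabla\theta_i=E$. Put

$$r_i^2=|B_i|^{-1}\sum_{k\sim i}\mathfrak d_k .$$

These numbers are uniformly small. If $2B_k$ meets $2B_i$, then (E) gives

$$|\theta_k-\theta_i|+|\lambda_k-\lambda_i|/\ell_i\le Cr_i\quad\text{on }2B_i .$$

Choose smooth $\varphi_i$ with values in $[0,1]$, equal to $1$ on $B_i$, supported in $2B_i$, and with $|\nabla\varphi_i|\le2/\ell_i$. Put $s=\sum_i\varphi_i$. Let $\chi$ be a fixed smooth function of $s$ that equals $0$ for $s\le\frac12$ and $1$ for $s\ge1$.

On $\{s>\frac14\}$, define $\theta$ and $\lambda$ as the averages of the $\theta_i$ and $\lambda_i$ with weights $\varphi_i/s$. The phases being averaged are close to each other, so their average in $\mathbb T$ is well defined. On $2B_i\cap\{s>\frac14\}$ we have

$$|\theta-\theta_i|+|S|+|\nabla\lambda|\le Cr_i .$$

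Thus (5.1) holds with a fixed $C_0$. The part of $\mathcal D_{w_0}$ on $\{\chi=1\}$ is controlled by (5.4). The remaining part is controlled by (5.2), since $\{\chi<1\}\subset\Sigma^c$. Now use (4.1). $\square$

## 6. Perturbation of the integrand

Both the periodic map and its lattice must be adjusted to $F$. Consider

$$\mathcal E(w,B)=\langle F(A+w'B)\rangle .$$

For $F=F_0$ and $A=0$, we denote this functional by $\mathcal E_0$. Its two parts $\langle Q\rangle$ and $\langle V\rangle$ are non-negative and vanish at $(w_0,E)$.

**Proposition 4.** *If $\delta$ in (2.3) is small, then $\mathcal E$ has a critical point $(w,B)$ with $w$ odd. As $\delta\to0$, it tends to $(w_0,E)$ in $C^3\times\mathbb R^{d\times n}$, uniformly in $F$ and $A$.*

*Proof.* Let $\mathcal U$ be the $L^2$-orthogonal complement of the constants and of $\partial_1w_0,\dots,\partial_dw_0$. We first seek a critical point on $(w_0+\mathcal U)\times(E+E^\perp)$.

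Suppose that the second variation of $\mathcal E_0$ vanishes in a direction $(\dot w,\dot B)\in\mathcal U\times E^\perp$. Put $B_t=E+t\dot B$ and $X_t=(w_0+t\dot w)'B_t$. Then $\langle Q(X_t)\rangle$ and $\langle V(X_t)\rangle$ are both $o(t^2)$. Let $c_j(k,t)$ be the Fourier coefficient of $y_j(X_t)$ at a frequency $k\neq0$. By (3.1),

$$|c_j(k,t)|\,|\eta\cdot B_t^Tk|=o(t)\qquad\text{for }\eta\perp\xi_j .$$

Taking $k=\xi_j$ shows that $\dot B^T\xi_j$ is parallel to $\xi_j$. By (4.2), $\dot B$ is a multiple of $E$, so $\dot B=0$. Taking $k$ not parallel to $\xi_j$ shows that $y_j(\nabla\dot w)$ depends only on $\xi_j\cdot\theta$.

The estimate for $V$ supplies the other hypotheses of Lemma 5(ii). Thus $\nabla\dot w$ is tangent to the family of patterns. Periodicity excludes a variation of $\lambda$, and $\dot w\in\mathcal U$ then gives $\dot w=0$.

The constrained Euler–Lagrange equations define a $C^1$ map of $F(A+\cdot)\in C^5$ on a large ball, $w\in C^{3,1/2}$, and $B$. It takes values in $(C^{1,1/2}\cap\mathcal U)\times E^\perp$, and affine parts of $F$ do not enter. By (3.6) and Schauder theory, its derivative in $(w,B)$ at the unperturbed solution is Fredholm of index zero. We have just shown that it is injective. The implicit function theorem gives a locally unique solution that depends continuously on the data.

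The functional $\mathcal E$ is invariant under adding constants to $w$, translating $\theta$, and replacing $(w,B)$ by $(w/s,sB)$. Near $(w_0,E)$, the directions of these symmetries complement $\mathcal U\times E^\perp$. The solution is therefore an unconstrained critical point. Local uniqueness and the symmetry $w\mapsto-w(-\,\cdot)$ show that $w$ is odd. $\square$

Choose $T$ near the identity with $B=ET$. Replace $F(X)$ by $F(A+XT)$ minus a suitable affine function. The map $X\mapsto A+XT$ carries $\mathcal G(0)$ onto $\mathcal G(A)$, so we may assume $A=0$ and $B=E$. With $\sigma=DF(\nabla w)$, we then have

$$\langle F(\nabla w)\rangle=0,\quad\langle\sigma\rangle=0,\quad\operatorname{div}\sigma=0,\quad\langle\sigma^T\partial_jw\rangle=0\quad(j\le d).\tag{6.1}$$

The first two equations fix the affine function, and the last two express criticality. The pair $(F_0,w_0)$ satisfies (6.1) as well. Since $F_0$ is quadratic outside a compact set,

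$$\varepsilon:=\|w-w_0\|_{C^3}+|(F-F_0)(0)|+|D(F-F_0)(0)|+\sup|D^2(F-F_0)|$$

tends to zero with $\delta$.

**Lemma 6.** *Let $u\in C^1$ be periodic, let $\mathfrak f$ be a frame, and put $\tilde u=u+\chi\lambda\,(w_0-w)(\theta)$. Then*

$$\big|\langle F(\nabla u)\rangle-\langle F_0(\nabla\tilde u)\rangle\big|\le C\varepsilon\,\mathcal D_w(u;\mathfrak f).$$

*Proof.* Put

$$v=u-\chi\lambda w(\theta)=\tilde u-\chi\lambda w_0(\theta),\qquad p=(\nabla v,S,\nabla\lambda).$$

On $\{\chi=1\}$, regard all expressions as functions of $\theta$ and $p$. Write $\simeq$ for equality of their constant and linear terms in $p$. With $S_j$ the rows of $S$, we have there

$$\nabla u=\nabla w+\nabla v+\sum_j\partial_jw\otimes S_j+w\otimes\nabla\lambda .\tag{6.2}$$

Consequently

$$F(\nabla u)\simeq F(\nabla w)+\sigma:\nabla v+\sum_j(\sigma^T\partial_jw)\cdot S_j+(\sigma^Tw)\cdot\nabla\lambda .\tag{6.3}$$

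We construct a function of mean zero with the same expansion.

For a divergence-free field $q:\mathbb T\to\mathbb R^n$ of mean zero, put

$$\Pi[q]_{kl}=\Delta^{-1}(\partial_kq_l-\partial_lq_k).$$

This matrix is antisymmetric, and $\sum_k\partial_k\Pi[q]_{kl}=q_l$. Define, for $1\le j\le d$,

$$z=\nabla\Delta^{-1}F(\nabla w)+\langle\sigma^Tw\rangle,\qquad q^j=\sigma^T\partial_jw-\partial_jz,$$

$$\pi_k=\sum_{j\le d}\Pi[q^j]_{kj},\qquad q^0=\sigma^Tw-z-\pi .$$

By (6.1), all $q^j$ and $q^0$ have mean zero. They are divergence-free, because

$$\operatorname{div}q^j=\sigma:\nabla\partial_jw-\partial_j\big(F(\nabla w)\big)=0,\qquad\operatorname{div}\pi=\sum_jq^j_j=\operatorname{div}(\sigma^Tw-z).$$

For $r=1,2$, introduce

$$[q,f]_r=\sum_{k,l}\partial_k\big(\chi\lambda^r\,\Pi[q]_{kl}(\theta)\big)\,\partial_lf .$$

By antisymmetry, this has mean zero whenever $\nabla f$ is a periodic curl-free field near $\operatorname{supp}\chi$. This includes $f=\theta_j$ and $f=x_j$. On $\{\chi=1\}$, the chain rule gives

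$$\operatorname{div}\big(\lambda z(\theta)\big)=F(\nabla w)+\sum_j\partial_jz\cdot S_j+z\cdot\nabla\lambda,$$

$$[q,\theta_j]_2-[q,x_j]_1\simeq q\cdot S_j+\sum_k\Pi[q]_{kj}\,\partial_k\lambda,$$

$$[q,\lambda]_1\simeq q\cdot\nabla\lambda,\qquad[q,v_a]_1\simeq q\cdot\nabla v_a .$$

Let $\sigma^a$ denote the rows of $\sigma$, and set

$$\mathcal N=\operatorname{div}\big(\chi\lambda z(\theta)\big)+\sum_{j\le d}\big([q^j,\theta_j]_2-[q^j,x_j]_1\big)+[q^0,\lambda]_1+\sum_{a\le m}[\sigma^a,v_a]_1 .$$

Then $\langle\mathcal N\rangle=0$. Comparison with (6.3) shows that $F(\nabla u)-\mathcal N\simeq0$ on $\{\chi=1\}$.

Construct $\mathcal N_0$ from $(F_0,w_0)$ in the same way, with the same frame and the same $v$. By Schauder estimates, corresponding potentials $z$ and $\Pi$ differ by $O(\varepsilon)$ in $C^1$. Hence $\mathcal N-\mathcal N_0$ is a polynomial in $\nabla v$ and the bounded quantities $\chi,\lambda\nabla\chi,\lambda\nabla\theta,\nabla\lambda$. It is at most linear in $\nabla v$, and its coefficients are $O(\varepsilon)$. Also $|\nabla u-\nabla\tilde u|\le C\varepsilon$ everywhere.

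Consider

$$J=\big(F(\nabla u)-\mathcal N\big)-\big(F_0(\nabla\tilde u)-\mathcal N_0\big).$$

On $\{\chi<1\}$, the preceding bounds give $|J|\le C\varepsilon(1+|\nabla u|^2)$. On $\{\chi=1\}$, we have $J\simeq0$. Taylor's formula in $p$, with $|D^2(F-F_0)|\le\varepsilon$ and the boundedness of $D^2F_0$ and $D^3F_0$, gives $|J|\le C\varepsilon|p|^2$. By (6.2), $|p|^2$ is bounded by a multiple of the integrand of $\mathcal D_w$. Take mean values. $\square$

**Proposition 5.** *For small $\delta$, every periodic $u\in C^1$ satisfies*

$$\inf_{\mathfrak f}\mathcal D_w(u;\mathfrak f)\le C\langle F(\nabla u)\rangle .$$

*Proof.* Take any frame $\mathfrak f$ and form $\tilde u$ as in Lemma 6. Proposition 3 gives a frame $\tilde{\mathfrak f}=(\tilde\chi,\tilde\theta,\tilde\lambda)$ for $\tilde u$. We claim that

$$\mathcal D_w(u;\tilde{\mathfrak f})\le C\mathcal D_{w_0}(\tilde u;\tilde{\mathfrak f})+C\varepsilon^2\mathcal D_w(u;\mathfrak f).\tag{6.4}$$

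Put $f=\nabla w-\nabla w_0$. Where $\tilde\chi<1$ or $\chi<1$, the required pointwise bound follows from $|\nabla u-\nabla\tilde u|+|f|\le C\varepsilon$. Where $\chi=\tilde\chi=1$,

$$\nabla u-\nabla w(\tilde\theta)=\nabla\tilde u-\nabla w_0(\tilde\theta)+f(\theta)-f(\tilde\theta)+O\big(\varepsilon(|S|+|\nabla\lambda|)\big).$$

Since $f$ is even, (3.4) gives

$$|f(\theta)-f(\tilde\theta)|\le C\varepsilon\big(|\nabla\tilde u-\nabla w_0(\theta)|+|\nabla\tilde u-\nabla w_0(\tilde\theta)|\big).$$

Moreover $|\nabla\tilde u-\nabla w_0(\theta)|\le C|p|$. This proves (6.4).

Proposition 3 and Lemma 6 now yield

$$\mathcal D_w(u;\tilde{\mathfrak f})\le C\langle F(\nabla u)\rangle+C\varepsilon\,\mathcal D_w(u;\mathfrak f).$$

The infimum over frames is finite, since $\chi=0$ is allowed. Bound the left side below by this infimum, minimise the right side over $\mathfrak f$, and absorb the last term. $\square$

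*Proof of Theorem 1(i),(ii).* Let $\nu\in\mathcal G(0)$ be the distribution of $\nabla w$. Its energy is zero by (6.1). By Proposition 5 and (2.1), every measure in $\mathcal G(0)$ has non-negative energy. Thus $F^{qc}(0)=0$ and $\nu$ is a minimiser.

Let $f$ be $1$-Lipschitz with $f(0)=0$. Solving a Poisson equation on $\mathbb T$, write

$$f(\nabla w)-\int f\,d\nu=\operatorname{div}z_f,\qquad\|z_f\|_{C^1}\le C .$$

For any frame, the function

$$f(\nabla u)-\int f\,d\nu-\operatorname{div}\big(\chi\lambda z_f(\theta)\big)$$

is bounded in modulus by a multiple of the square root of the integrand of $\mathcal D_w$. Proposition 5 therefore gives

$$\Big|\langle f(\nabla u)\rangle-\int f\,d\nu\Big|^2\le C\langle F(\nabla u)\rangle .$$

By (2.1), this proves (ii), and with it uniqueness.

Finally, (3.4) shows that

$$|\nabla w(\theta)-\nabla w(\tilde\theta)|\ge\tfrac12|\nabla w_0(\theta)-\nabla w_0(\tilde\theta)| .$$

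By (3.3), $\nabla w$ is locally bi-Lipschitz away from eight points. This gives the remaining assertions of (i). $\square$

## 7. Approximation by atoms and the size of active sets

We return to the original $F$ and $A$, and use the multilinear grid projection of [CR]. Given $h\in(0,1]$, round each entry of a matrix independently to its two neighbours in $h\mathbb Z$, with probabilities that preserve the mean. Let $\mu^h$ be the measure obtained from $\mu$ in this way.

Quasiconvex functions are convex in each entry, so $\mu\in\mathcal G(A)$ implies $\mu^h\in\mathcal G(A)$. Taylor's formula gives

$$\int F\,d\mu^h\le\int F\,d\mu+Ch^2 .\tag{7.1}$$

*Proof of Theorem 1(iii).* The support of $\nu=\nu_{F,A}$ is a Lipschitz image of $\mathbb T$, so $\nu^h$ has at most $Ch^{-d}$ atoms. With (7.1), this gives the upper bound for large $N$. For the remaining $N$, use the Dirac measure at $A$.

On a fixed small ball in $\mathbb T$, the parametrisation of $\nu$ is uniformly bi-Lipschitz. The points of that ball whose images lie within distance $r$ of $N$ given matrices have measure at most $CNr^d$. For $r=cN^{-1/d}$ with $c$ small, they occupy at most half of the ball. Thus every $\mu$ supported on $N$ points satisfies

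$$W_1(\mu,\nu)\ge\int\operatorname{dist}(X,\operatorname{supp}\mu)\,d\nu(X)\ge cN^{-1/d}.$$

Apply (ii). $\square$

Let $\Omega$ be polyhedral and triangulated. Denote by $(\mathrm{RP}_h)$ the restriction of (RP) to element-wise affine $u$ and element-wise constant measures supported in $h\mathbb Z^{m\times n}$. This is the vectorial counterpart of the discrete problem in [CR].

**Corollary 1.** *Let $F$ be as in Theorem 1.*

(i) *Every solution of (RP) has $\nu_x=\nu_{F,\nabla u(x)}$, a measure without atoms, at almost every point where $|\nabla u|\le\delta$.*

(ii) *Every solution of $(\mathrm{RP}_h)$ has at least $ch^{-d}$ atoms on each element where $|\nabla u|\le\delta$.*

*If $G(x,u)=|u|^2$ and $u_D=0$, then (i) applies on all of $\Omega$. For a fixed triangulation and small $h$, (ii) then applies on every element.*

*Proof.* If (i) failed, replacing $\nu_x$ by $\nu_{F,\nabla u(x)}$ would lower the energy. This replacement is measurable, since $\nu_{F,A}$ depends continuously on $A$.

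In (ii), the measure on an element is optimal among grid measures with the same mean. By (7.1), its energy error is at most $Ch^2$. Theorem 1(iii) gives the count.

For the stated data, quasiconvexity of $F^{qc}$ bounds the energy below by $|\Omega|F^{qc}(0)+\|u\|_2^2$. Comparison with $(0,\nu_{F,0})$ gives $u=0$ in (RP). Comparison with $(0,\nu_{F,0}^h)$ gives $\|u\|_2\le Ch$ in $(\mathrm{RP}_h)$. All norms on a fixed finite element space are equivalent. $\square$

Hence, already for $m=n=3$, any active set containing the support of such a discrete solution has at least $ch^{-3}$ points per element, however it is selected.

*Remark 1.* The perturbations must be small in a smooth topology. Let $t_{ik}\in[0,h)$ be the remainder of $X_{ik}$ modulo $h$, and put

$$\phi_h(X)=\Lambda\sum_{i,k}t_{ik}(h-t_{ik}),\qquad\Lambda>\tfrac12\sup|D^2F| .$$

The sum is the variance of the rounding. Therefore rounding strictly lowers $\int(F+\phi_h)\,d\mu$ unless $\mu$ is supported on the grid. Every minimiser for $F+\phi_h$ is purely atomic, although $\phi_h$ has Lipschitz constant $O(h)$.

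## 8. Supports of arbitrary dimension

*Proof of Theorem 1 in case (b).* We combine copies of Šverák's six-component map. Take the $2d-1$ wave vectors

$$e_1,\dots,e_d,\qquad e_1+e_2,\dots,e_1+e_d .$$

The triples $\{a,b,c\}$ correspond to $(e_1,e_i,e_1+e_i)$, $2\le i\le d$.

Regard $\mathbb C^{2d-1}$ as a subspace of $\mathbb R^m$. Let $L$ consist of the matrices whose $j$-th complex row is $y_j\xi_j$, with $y_j\in\mathbb C$, and whose remaining rows vanish. Put

$$\mathbb T=\mathbb R^d/2\pi\mathbb Z^d,\qquad w_0(\theta)=\big(-ie^{i\xi_j\cdot\theta}\big)_j,\qquad Q=\operatorname{dist}^2(\cdot,L).$$

Let $R$ collect the expressions

$$y_c-y_ay_b,\qquad y_a-y_c\bar y_b,\qquad y_b-y_c\bar y_a$$

over all triples. Let $\kappa$ collect all $|y_j|^2-1$ and all $y_c-y_ay_b$. Define $V$ by (3.5) without $\beta$. It is comparable to $\operatorname{dist}^2(\cdot,K)$. Truncate real and imaginary parts to define $\hat y$. Null monomials are now products of a real component of $Y_j$ and one of $Y_k$, with $j\ne k$.

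We verify the facts about the example that were used in Sections 4–7.

*Inequalities (3.1) and (3.6).* For $X=a\otimes\xi$ with complex components $a_j$, and a unit vector $\eta\perp\xi_j$, we have $|y_j(X)|\le C|a_j||\xi|$ and $|a_j||\eta\cdot\xi|\le\operatorname{dist}(X,L)$. This gives (3.1). A rank-one matrix in $L$ has exactly one non-zero coordinate $y_j$, and $DR$ does not vanish on it. This gives (3.6).

*Lemma 2.* The map $\nabla w_0$ is an embedding. Thus it is bi-Lipschitz, and (3.4) holds without evenness. Oddness of $w$ in Proposition 4 is neither claimed nor needed. If $R(y)=0$, the moduli in each triple are all $0$ or all $1$. The triples share an index, so $y\in y(K)\cup\{0\}$.

*Lemma 3.* Multiplying each $y_j$ by $\bar y_j^0$ reduces the claim to $y^0=(1,\dots,1)$. On $y(K)$ we have $Y_c=Y_a+Y_b+Y_aY_b$ in each triple. Therefore, on that set,

$$\operatorname{Re}(Y_a\bar Y_c+Y_b\bar Y_c-Y_a\bar Y_b)\ge c\,(|Y_a|^2+|Y_b|^2+|Y_c|^2)$$

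whenever these three coordinates are small. The expression

$$\operatorname{Re}Y_a\operatorname{Re}Y_b+\operatorname{Re}Y_a\operatorname{Re}Y_c+\operatorname{Re}Y_b\operatorname{Re}Y_c$$

is non-negative on $y(K)$ and vanishes only if $Y_a=Y_b=Y_c=0$. Add a large multiple of it to the left side above, and sum over the triples. This proves Lemma 3 for $X\in K$. For general $X$, compare with a nearest point of $K$ and use Young's inequality.

*Lemma 5.* In part (i), $y$ is now any bounded field. Each $y_j$ is a product of two other coordinates or their conjugates, so the same averaging gives continuity. A non-zero solution lifts to $\mathbb T$, and (4.2) applies. In part (ii), the linearised equations give $y_j(Z)=i\,y_j(P)\zeta_j$ with real $\zeta_j\in L^2$ and $\zeta_c=\zeta_a+\zeta_b$. Again (4.2) applies.

Since $\nabla w_0$ is no longer even, we allow both signs of $\lambda\neq0$ in patterns and frames. Compact intervals of wavelengths then refer to $|\lambda|$. Patterns with opposite signs are distinct, so (E) remains valid, and the wavelengths averaged in Proposition 3 have a common sign. The identities in Lemma 6 hold for either sign.

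With these changes, the proofs of Sections 4–7 apply as written. $\square$

*Remark 2.* For $n\ge2$ and $m\ge4n-2$ one may take $d=n$. The number of atoms needed for an energy accuracy $\epsilon$ is then of order $\epsilon^{-n/2}$ throughout an open set of data, compared with at most $n+1$ in the scalar case.

*Remark 3.* Theorem 1 does not cover $m=2$, or $n=2$ with $m\le5$. The integrands are not frame-indifferent, and the number of derivatives in (2.3) has not been optimised.
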